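# A Finite Calculus for Relativized Hyperequivalence of Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Relativized hyperequivalence tells when one logic program can replace another in all contexts with prescribed head and body alphabets. We show that, for finite propositional programs, it is generated by finitely many local transformations. Programs and derivations may use local atoms, which do not occur in contexts and are the only atoms hidden from the comparison. For stable models we give eleven transformations, in a language with double negation, that are sound and complete for disjunctive programs and all pairs of alphabets. We characterize the size of their shortest derivations up to a polynomial. In particular, all stable-equivalent normal programs without local atoms have polynomial-size derivations if and only if Extended Frege is polynomially bounded. We also obtain finite complete calculi for supported and supported minimal models. If atoms that contexts can derive but not read may be hidden as well, then no finite set of local laws is complete for stable models.

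## 1 Introduction

We ask whether every hyperequivalence of finite propositional programs can be established by rewriting a few rules at a time, with transformations taken from a fixed finite list. We show that it can, under the semantics of stable, supported and supported minimal models, provided that the comparison hides only atoms that contexts do not use.

Two programs are *hyperequivalent* with respect to a class of contexts if they have the same intended models whenever the same context is added to both. For stable models, arbitrary contexts give strong equivalence (Lifschitz et al. 2001), and sets of facts give uniform equivalence (Eiter and Fink 2003). Woltran (2008) covered both, and ordinary equivalence, by restricting the head and body alphabets of contexts separately. Eiter et al. (2005) allowed atoms to be hidden. Truszczyński and Woltran (2008; 2009) extended the head-body framework to supported and supported minimal models. They also determined its complexity for the finite and cofinite alphabets that arise in modular programming.

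These works provide model-theoretic tests. Their motivating application, program optimization, proceeds by transformations, and many sound ones are known (Brass and Dix 1997; Osorio et al. 2001; Eiter et al. 2004; Lin and Chen 2007). Completeness is known for strong equivalence, through the logic of here-and-there and through the inference rules of Wong (2008). Gu et al. (2022) gave a complete diagrammatic calculus that covers definite programs. We know of no published complete set of transformations for uniform equivalence of disjunctive programs, or for the head-body framework under any of the three semantics.

Our main result (Theorem 1) is that, for stable models, strong equivalence and explicit definitions need to be supplemented by just *three laws, each with at most three atoms*. One concerns an atom that the context cannot derive, one an atom that it cannot read, and one a hidden choice. The same laws serve all alphabets. They cover disjunctive programs, with local atoms and with unrestricted recursion through the context.

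The proof is quantitative. Theorem 2 shows that shortest derivations are, up to a polynomial, as large as the smallest circuits that translate models between the two programs, counted together with Extended Frege proofs of their correctness. A connection between Extended Frege and rewriting was shown for Boolean circuits by Krajíček (2026). Theorem 3 gives finite complete calculi for the other two semantics. Theorem 4 shows that the proviso on hidden atoms cannot be dropped.

## 2 Motivation

Suppose that an optimizer replaces a fragment $F$ of a module $C\cup F$, and that the module will later be combined with a program $R$. The context of the fragment is $C\cup R$. The optimizer can cheaply learn that some atom of $F$ occurs in no head, or in no body, of that context. The replacements it can justify in this way are hyperequivalences whose two alphabets are complements of small sets. These are the complement-complement problems of Truszczyński and Woltran (2009).

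**Example 1.** Let $P=\{a\leftarrow c;\ b\leftarrow a\}$ and $Q=\{a\leftarrow c;\ b\leftarrow c\}$. The fact $a$ distinguishes them. Assume now that contexts cannot have $a$ in a head. Then $a\leftarrow c$ is the only rule for $a$, and adding its converse $c\leftarrow a$ does not change the stable models. After that addition, the two programs are strongly equivalent. So we can pass from $P$ to $Q$ by adding the converse, reasoning logically, and removing the converse. □

It is not clear that such reasoning always suffices. Uniform equivalence depends on the maximal proper submodels of a reduct, and maximality refers to all atoms at once. Moreover, two equivalent modules may use their local atoms in unrelated ways. We will overcome both obstacles by defining new local atoms that summarize the global information.

## 3 Technical Preliminaries

**Programs.** The set $At$ of atoms is divided into two infinite sets, the *public* atoms $Pub$ and the *local* atoms. We write $D^c=At\setminus D$ and $X|_D=X\cap D$. The symbol $\subset$ denotes proper inclusion.

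A rule $H\leftarrow G$ has a finite disjunction $H$ of atoms as its head, and a finite set $G$ of literals $a$, $not\ a$, $not\ not\ a$ as its body. Its *length* is the number of its atoms. A program is a finite set of rules. It is *plain* if it has no double negation, and *normal* if, in addition, no head has more than one atom. By $H(P)$, $B^\pm(P)$ and $At(P)$ we denote the atoms in the heads, in the bodies, and anywhere in $P$.

The reduct $P^Y$ keeps the rules whose negated and doubly negated literals are true in $Y$, and drops those literals. A *stable* model is a set $Y$ that is a minimal model of $P^Y$. A rule $H\leftarrow G$ *supports* $a$ in $Y$ if $Y\models G$ and $H\cap Y=\{a\}$. A model is *supported* (supp) if all its atoms are supported. It is *supported minimal* (suppmin) if it is also a minimal model. For these two semantics we consider plain programs only.

**Hyperequivalence.** The class $\mathcal{HB}(A,B)$ consists of the programs $R$ with $H(R)\subseteq A$ and $B^\pm(R)\subseteq B$. Let $\sigma$ be one of the three semantics, and let $A,B\subseteq Pub$ be arbitrary. Programs $P$ and $Q$ are *$\sigma$-equivalent* relative to $A,B$ if, for every $R\in\mathcal{HB}(A,B)$, the $\sigma$-models of $P\cup R$ and of $Q\cup R$ have the same restrictions to $Pub$. For programs without local atoms this is the notion of Truszczyński and Woltran (2009).

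**Laws.** A *$\sigma$-law* $F\Leftrightarrow F'$ consists of two programs and three sets of their atoms, $D_h$, $D_b$ and $D_l\subseteq D_h\cap D_b$. For every $R\in\mathcal{HB}(D_h^c,D_b^c)$, the $\sigma$-models of $F\cup R$ and of $F'\cup R$ must have the same restrictions to $D_l^c$. The *width* of the law is $|At(F\cup F')|$. Up to renaming, there are finitely many laws of each width.

The law justifies a *step* between $C\cup F$ and $C\cup F'$, in either direction, if the atoms of $D_l$ are local and
$$D_h\cap(A\cup H(C))=\emptyset,\qquad D_b\cap(B\cup B^\pm(C))=\emptyset .$$
Steps clearly preserve $\sigma$-equivalence. We allow $C$ to share rules with $F$ and $F'$. Shared rules can always be moved from $C$ to both sides of the law, without changing its width.

**A characterization of stable-equivalence.** Fix a finite set $W\supseteq At(P\cup Q)$, put $V=W\cap Pub$, and consider interpretations contained in $W$. A *submodel* of a model $Y$ of $P$ is a set $X\subset Y$ with $X\models P^Y$. Following Woltran (2008), we write $X\preceq Z$ if $X|_A\subseteq Z$ and $Z|_B\subseteq X$. This relation is transitive and depends only on public atoms. If $X\preceq Z$, then every negation-free program in $\mathcal{HB}(A,B)$ that is true in $X$ is true in $Z$.

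A *simulation of $P$ by $Q$* is a pair of functions $f,g$ such that every model $Y$ of $P$ satisfies one of the following conditions.

- **(S1)** $f(Y)$ is a submodel of $Y$ for $P$, and $Y\preceq f(Y)$.
- **(S2)** $f(Y)$ is a model of $Q$ with $f(Y)|_V=Y|_V$. For each submodel $X$ of $f(Y)$ for $Q$, the set $g(Y,X)$ is a submodel of $Y$ for $P$, and $X\preceq g(Y,X)$.

The next lemma adapts the characterizations of Woltran (2008) and Eiter et al. (2005). Its proof also shows that double negation in contexts is immaterial.

**Lemma 1.** *$P$ and $Q$ are stable-equivalent if and only if each is simulated by the other.*

*Proof.* Let $f,g$ be a simulation of $P$ by $Q$. Let $Y\cup E$ be a stable model of $P\cup R$, where $Y\subseteq W$ and $E\cap W=\emptyset$. Under (S1), $f(Y)\cup E$ would be a smaller model of the reduct. Hence (S2) holds. Then $f(Y)\cup E$ is a model of $Q\cup R$ that gives the same reduct of $R$. Suppose it has a submodel $X\cup E'$, with $X\subseteq f(Y)$ and $E'\subseteq E$. If $X=f(Y)$, then $Y\cup E'$ is a submodel of $Y\cup E$ for $P\cup R$. Otherwise $g(Y,X)\cup E'$ is one. Both are impossible, so $f(Y)\cup E$ is stable.

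Conversely, let the programs be equivalent and let $Y\models P$. If $Y\preceq Z$ for some submodel $Z$, put $f(Y)=Z$. Otherwise let
$$R=\{(Y\setminus Z)|_A\leftarrow Z|_B\ :\ Z\text{ is a submodel of }Y\text{ for }P\}.$$
A set $X$ with $X|_V\subseteq Y$ violates the rule for $Z$ exactly when $X\preceq Z$. So $Y$ is a stable model of $P\cup R$. Let $f(Y)$ be a stable model of $Q\cup R$ with the same public atoms. Each of its submodels $X$ for $Q$ violates the rule for some $Z$, and we put $g(Y,X)=Z$. □

## 4 Stable-equivalence

### 4.1 The calculus and its soundness

The calculus $\mathcal T$ consists of the transformations below. In each, $C$ is the rest of the program, and $x$ differs from $a$ and $b$. An atom is *new* if it is local and does not occur in $C$.

| | Transformation | Condition |
|---|---|---|
| L1 | $\{H\leftarrow G\}\Leftrightarrow\{H\vee a\leftarrow G;\ H\leftarrow G,a\}$ | |
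| L2 | $\{H\leftarrow G\}\Leftrightarrow\{H\leftarrow G,not\ a;\ H\leftarrow G,not\ not\ a\}$ | |
| L3 | $\emptyset\Leftrightarrow\{a\leftarrow a\}$ | |
| L4 | $\emptyset\Leftrightarrow\{\leftarrow a,not\ a\}$ | |
| L5 | $\{\leftarrow G,a\}\Leftrightarrow\{\leftarrow G,not\ not\ a\}$ | |
| D1 | $\emptyset\Leftrightarrow\{\leftarrow x\}$ | $x$ new |
| D2 | $\emptyset\Leftrightarrow\{x\leftarrow a,b;\ a\leftarrow x;\ b\leftarrow x\}$ | $x$ new |
| D3 | $\emptyset\Leftrightarrow\{b\leftarrow x,a;\ x\leftarrow b;\ x\leftarrow not\ a;\ x\vee a\leftarrow not\ not\ b\}$ | $x$ new |
| Head | $\{x\leftarrow a\}\Leftrightarrow\{x\leftarrow a;\ a\leftarrow x\}$ | $x\notin A\cup H(C)$ |
| Body | $\{a\leftarrow x;\ x\leftarrow a;\ \leftarrow not\ b\}\Leftrightarrow\{a\leftarrow x;\ x\leftarrow a,b;\ \leftarrow not\ b\}$ | $x\notin B\cup B^\pm(C)$ |
| Opt | $\{a\leftarrow\}\Leftrightarrow\{a\leftarrow not\ x;\ \leftarrow not\ a;\ x\leftarrow not\ not\ x;\ \leftarrow x,not\ b\}$ | $x$ new |

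L1–L5 are strong equivalences. D1–D3 are the usual definitions of falsity, conjunction and implication in the logic of here-and-there (Cabalar et al. 2005). Head is an instance of the completion lemma of Ferraris (2005). We write $P\sim Q$ if a *derivation*, that is, a sequence of these transformations, leads from $P$ to $Q$.

**Lemma 2.** *If $P\sim Q$, then $P$ and $Q$ are stable-equivalent.*

*Proof.* Let $P$ and $Q$ be the left and right programs of one transformation. We give both simulations. Unless stated otherwise, $f(Y)=Y$ and $g(Y,X)=X$.

*L1–L5.* The programs have the same models and submodels.

*D1–D3.* In a model of $Q$, and in any subset satisfying its reduct, the other atoms determine the value of $x$. To simulate $P$ by $Q$, use (S1) with $f(Y)=Y\setminus\{x\}$ if $x\in Y$. Otherwise $f$ gives $x$ its determined value, and $g$ deletes $x$. In the other direction $f$ deletes $x$, and $g$ gives it its determined value.

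*Head.* To simulate $P$ by $Q$, use (S1) with $f(Y)=Y\setminus\{x\}$ if $x\in Y$ and $a\notin Y$. In the other direction $g$ deletes $x$ if $a\notin X$. These deletions preserve the reduct of $C$ and move upward in $\preceq$, because $x\notin A\cup H(C)$.

*Body.* The programs have the same models, and submodels for $P$ are submodels for $Q$. To simulate $P$ by $Q$, let $g$ add $x$ if $a\in X$ and $x\notin X$. In that case $x\in Y$ and $b\in Y\setminus X$, so $X\cup\{x\}\subset Y$. The addition preserves the reduct of $C$ and moves upward in $\preceq$, because $x\notin B\cup B^\pm(C)$.

*Opt.* To simulate $P$ by $Q$, use (S1) with $f(Y)=Y\setminus\{x\}$ if $x\in Y$. In the other direction put $f(Y)=Y\setminus\{x\}$ and $g(Y,X)=X\cup(Y\cap\{x\})$. □

The division of $At$ into public and local atoms was arbitrary. Hence each instance of a transformation is a stable-law. We have $D_h=\{x\}$ for Head, $D_b=\{x\}$ for Body, and $D_h=D_b=D_l=\{x\}$ when $x$ is required to be new. All other sets are empty.

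### 4.2 Completeness

We first show that $\mathcal T$ can manipulate arbitrary descriptions of SE-models (Turner 2003).

A *pair* $(X,Y)$, with $X\subseteq Y$, assigns two Boolean variables to each atom $a$. The *here-variable* $a$ says that $a\in X$, and the *there-variable* $\hat a$ says that $a\in Y$. A *condition* is a Boolean circuit over these variables. Implication and equivalence of conditions always refer to pairs.

We obtain $\hat\varphi$ from $\varphi$ by replacing each $a$ with $\hat a$, and call $\varphi$ *persistent* if it implies $\hat\varphi$. A set $Y$ is a model of $\varphi$ if $(Y,Y)$ satisfies $\varphi$, and $X\subset Y$ is a submodel if $(X,Y)$ does. We identify a program $P$ with the persistent condition "$Y\models P$ and $X\models P^Y$". We use the abbreviations
$$tot(D)=\bigwedge_{a\in D}(\hat a\to a),\qquad \mathit{off}(D)=\bigwedge_{a\in D}\neg\hat a,\qquad (x\doteq\varphi)=(x\leftrightarrow\varphi)\wedge(\hat x\leftrightarrow\hat\varphi).$$

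D1–D3 introduce *gates*, which say $x\doteq\mathit{false}$, $x\doteq a\wedge b$ and $x\doteq(a\to b)\wedge(\hat a\to\hat b)$. A *gate system* $\Delta$ over $W$ is a sequence of gates with fresh outputs, whose inputs are atoms of $W$ or earlier outputs. Every pair over $W$ has a unique extension satisfying $\Delta$. An atom $p$ *names* $\varphi$ if $\Delta$ implies $p\doteq\varphi$. If $At(F)\subseteq W\cup At(\Delta)$, then $\Delta\cup F$ *expresses* the condition over $W$ that this extension satisfies $F$.

The next two lemmas are proved in the appendix. EF stands for Extended Frege (Cook and Reckhow 1979).

**Lemma 3.** *Programs satisfied by the same pairs are connected by L1–L5 and D1–D3. If their rules have length at most $w\geq1$, the derivation can be chosen with steps of width $O(w)$, and with size polynomial in that of any EF proof of their equivalence.*

**Lemma 4.** *Every persistent condition $\varphi$ over $W$ has a name $p$ in a gate system $\Delta$ of size $O(|\varphi|+|W|)$, and so is expressed by $\Delta\cup\{p\leftarrow\}$. Programs that express equivalent conditions are connected by L1–L5 and D1–D3.*

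We may therefore write $\varphi\sim\psi$ for persistent conditions, meaning that the programs expressing them are connected.

**Lemma 5.** *Let $\varphi$ and $\psi$ be persistent, let $\beta$ use there-variables only, and let $\varphi\wedge\beta$ imply $\chi$. Let $x$ be a local atom that occurs in none of these conditions. Then:*

- (a) $\varphi\sim\varphi\wedge(x\doteq\psi)$;
- (b) $\varphi\sim\varphi\wedge(\hat x\leftrightarrow\hat\psi)\wedge(\psi\to x)$;
- (c) $\varphi\sim(\neg\hat x\wedge\varphi)\vee(x\wedge\beta\wedge\hat\varphi\wedge\chi)$;
- (d) $\varphi\sim(\neg\hat x\wedge\varphi)\vee(\hat x\wedge\psi)$.

*Proof.* Start from $\Delta\cup\{a\leftarrow\}$, where $a$ names $\varphi$ and $x$ does not occur in $\Delta$. In (a), (b) and (d), let $b$ name $\psi$.

(a) Add $x\leftarrow b$ and $b\leftarrow x$ by D2, with both inputs equal to $b$.

(b) Continue by adding the consequence $\leftarrow x,not\ b$, and delete $b\leftarrow x$ by Head. The net replacement is
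$$\emptyset\Leftrightarrow\{x\leftarrow b;\ \leftarrow x,not\ b\}.\tag{1}$$

(c) Let $b$ name $\beta$, and let $c$ name $\hat\varphi\wedge(\beta\to\chi)$. The latter condition follows from $\varphi$. It is persistent, since $\hat\varphi\wedge\beta$ implies $\hat\chi$. Add the fact $c$, and apply Opt to the fact $a$. The result expresses
$$\hat\varphi\wedge(\beta\to\chi)\wedge(\neg\hat x\to\varphi)\wedge(\hat x\to x\wedge\beta),$$
which is equivalent to the required condition.

(d) Add $\leftarrow z$ by D1, then its consequence $x\leftarrow z$, and then $z\leftarrow x$ by Head. Now $\hat x$ is false, so Lemma 3 permits the replacement
$$\{a\leftarrow\}\Leftrightarrow\{a\leftarrow not\ x;\ b\leftarrow not\ not\ x\}.\tag{2}$$
It puts $x$ into no head, so the three additions can be undone. □

Two applications of (a) rename a local atom. Thus, when comparing two conditions, we may take them to be over $V\cup L$ and $V\cup M$, where $L$ and $M$ are disjoint sets of local atoms.

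A simulation is *exact* if (S2) always holds, with $g(Y,X)|_V=X|_V$. The next lemma is the core of the proof. It transforms each condition into a hidden choice between the two, which is a fork in the sense of Aguado et al. (2019).

**Lemma 6.** *Let $\varphi$ over $V\cup L$ and $\psi$ over $V\cup M$ be persistent. If each is exactly simulated by the other, then $\varphi\sim\psi$.*

*Proof.* Items (a)–(c) refer to Lemma 5. Let $f,g$ be an exact simulation of $\varphi$ by $\psi$. We show that, for a fresh local atom $s$,
$$\psi\ \sim\ (\neg\hat s\wedge\psi\wedge \mathit{off}(L))\vee(s\wedge\varphi\wedge \mathit{off}(M)).\tag{3}$$
This suffices. By symmetry, $\varphi$ is connected to the same disjunction with the two branches marked in the opposite way by an atom $s'$. The two disjunctions become equivalent once (a) adds $s'\doteq\neg\hat s$ to the first and $s\doteq\neg\hat s'$ to the second.

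*Step 1: guess a model of $\varphi$.* Let $\Gamma=\{\gamma_l:l\in L\}$ consist of fresh local atoms. Repeated use of (c), with $\beta$ true and $\chi$ the current condition, gives $\psi\sim\psi\wedge tot(\Gamma)$.

Put $Y_0=\{v\in V:\hat v\}\cup\{l\in L:\hat\gamma_l\}$. Let $\beta$ now say that $Y_0$ is a model of $\varphi$, and that $f(Y_0)$ is the there-value of $V\cup M$.

*Step 2: compute its submodels.* Let $X$ be the here-value of $V\cup M$. For $l\in L$, the condition
$$\delta_l=\beta\wedge\hat\gamma_l\wedge\big(tot(V\cup M)\vee l\in g(Y_0,X)\big)$$
is persistent. By (a), $\psi\sim\theta$, where
$$\theta=\psi\wedge tot(\Gamma)\wedge\bigwedge_{l\in L}(l\doteq\delta_l).$$
We claim that $\theta\wedge\beta$ implies
$$\chi=\varphi\wedge tot(\Gamma)\wedge\big(tot(V\cup L)\to tot(M)\big).$$
Indeed, under $\theta\wedge\beta$ the there-value of $V\cup L$ is $Y_0$. If $tot(V\cup M)$ holds, its here-value is also $Y_0$, and $\chi$ holds. Otherwise $X$ is a submodel of $f(Y_0)$. By exactness, the here-value of $V\cup L$ is then the submodel $g(Y_0,X)$ of $Y_0$. So $\varphi$ holds and $tot(V\cup L)$ fails, which again gives $\chi$.

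*Step 3: open a second branch.* By (c),
$$\theta\sim(\neg\hat s\wedge\theta)\vee(s\wedge\beta\wedge\hat\theta\wedge\chi).$$
Let $Y_1$ be the there-value of $V\cup L$. For $m\in M$, let $\varepsilon_m$ be the persistent condition $tot(V\cup L)\wedge m\in f(Y_1)$. Then $\beta\wedge\hat\theta\wedge\chi$ is equivalent to
$$\eta=\varphi\wedge\bigwedge_{l\in L}(\gamma_l\doteq\hat l)\wedge\bigwedge_{m\in M}\big((\hat m\leftrightarrow\hat\varepsilon_m)\wedge(\varepsilon_m\to m)\big).$$
To see this, note that both conditions force $Y_0=Y_1$. The implication to $\eta$ follows by unfolding $\beta$ and $\chi$. Conversely, under $\eta$ the set $Y_1$ is a model of $\varphi$. So $f(Y_1)$ is a model of $\psi$ with the same public atoms, and it is the there-value of $V\cup M$. This gives $\beta$ and $\hat\theta$. The remaining conjuncts of $\eta$ give $\chi$.

*Step 4: separate the branches.* Put $N=L\cup M\cup\Gamma$. For each $z\in N$, add $z^0\doteq z\wedge\neg\hat s$ and $z^1\doteq z\wedge\hat s$ by (a). The result is equivalent to the conjunction of the definitions $z\doteq z^0\vee z^1$ with
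$$(\neg\hat s\wedge\theta^0\wedge \mathit{off}(N^1))\vee(s\wedge\eta^1\wedge \mathit{off}(N^0)),$$
where a superscript renames the atoms of $N$. Remove those definitions by (a).

*Step 5: remove the auxiliary atoms.* We use Lemma 5 from right to left. In both branches, the atom $l^0$ is constrained exactly by $l^0\doteq\neg\hat s\wedge\delta_l^0$, and $\gamma_l^1$ exactly by $\gamma_l^1\doteq\hat l^1$. So (a) removes $L^0$ and $\Gamma^1$. Next, (b) removes each $m^1$, with $\hat s\wedge\varepsilon_m^1$ as the defining condition.

For each $x\in\Gamma^0$, what remains has the form $(\neg\hat x\wedge\rho)\vee(x\wedge\neg\hat s\wedge\rho)$, where $\rho$ is persistent and does not contain $x$. So (c) removes $\Gamma^0$. Renaming $L^1$ to $L$ and $M^0$ to $M$ yields (3). □

It remains to make simulations exact. This is the only place where the alphabets matter.

Let $P$ be a program over $V\cup L$, and let $V'$ consist of fresh local copies $v'$ of the atoms $v\in V$. A prime on a program or a set replaces each $v$ with $v'$. Define
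$$P^*=P'\wedge\bigwedge_{v\in V}(\hat v\leftrightarrow\hat v')\wedge\bigwedge_{v\in V\cap A}(v\to v')\wedge\bigwedge_{v\in V\cap B}(v'\to v)\wedge\big(tot(V'\cup L)\to tot(V)\big).$$
The models of $P^*$ are the sets $Y|_V\cup Y'$ with $Y\models P$. The submodels of such a set are the sets $J\cup Z'$, where $Z$ is a submodel of $Y$ for $P$, $J\subseteq Y|_V$, and $J\preceq Z$.

**Lemma 7.** $P\sim P^*$.

*Proof.* By D2 and Lemma 3, we can replace $P$ with $P'\cup\{v'\leftarrow v;\ v\leftarrow v':v\in V\}$. Add gates over $V'\cup L$ in which $t$ names $tot(V'\cup L)$, and add their consequence $\leftarrow not\ t$. Each $v\in V$ now occurs in just two rules.

For every $v\notin B$, use Body to change $v\leftarrow v'$ into $v\leftarrow v',t$.

Now let $v\notin A$, and let $v\leftarrow G$ be the rule with head $v$. Name the conjunction $G$ by a gate $a$, rewrite the rule as $v\leftarrow a$, and add $a\leftarrow v$ by Head. Both $v'\leftarrow v$ and $\leftarrow v,not\ v'$ follow from the other rules, so we may exchange the first for the second. Undo the preparatory steps. The net replacement is
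$$\{v'\leftarrow v;\ v\leftarrow G\}\Leftrightarrow\{\leftarrow v,not\ v';\ v\leftarrow G\}.\tag{4}$$

For each $v$, the resulting rules say exactly the following: $\hat v\leftrightarrow\hat v'$; $v\to v'$ if $v\in A$; $v'\to v$ if $v\in B$; and $v'\wedge t\to v$. Given the first of these and the meaning of $t$, the last is equivalent to $t\to(\hat v\to v)$. Hence the program expresses $P^*$. □

**Theorem 1.** *For all $A,B\subseteq Pub$, programs $P$ and $Q$ are stable-equivalent relative to $A,B$ if and only if $P\sim Q$. If their rules have length at most $w\geq 1$, steps of width $O(w)$ suffice.*

*Proof.* Soundness is Lemma 2. For completeness, take a fresh local atom $x_P$ and put
$$P^+=(\neg\hat x_P\wedge P^*)\vee(\hat x_P\wedge tot(V)\wedge \mathit{off}(V'\cup L)).$$
Lemmas 7 and 5(d) give $P\sim P^+$. Besides the models of $P^*$, this condition has the models $I\cup\{x_P\}$ for $I\subseteq V$. The only submodel of $I\cup\{x_P\}$ is $I$. Define $Q^+$ in the same way, with separate local atoms.

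Let $f,g$ be a simulation of $P$ by $Q$, given by Lemma 1. We construct an exact simulation of $P^+$ by $Q^+$. Below, $Y$ is a model of $P$, and $I=Y|_V$ in the last two cases.

1. Send a model $I\cup\{x_P\}$ to $I\cup\{x_Q\}$, and send the submodel $I$ back to $I$.
2. If $Y$ satisfies (S1), send $I\cup Y'$ to $I\cup\{x_Q\}$. Send the submodel $I$ back to $I\cup f(Y)'$, which is a submodel because $I\preceq f(Y)$.
3. Otherwise, send $I\cup Y'$ to $I\cup f(Y)'$. Send a submodel $J\cup X'$ back to $J\cup g(Y,X)'$, which is a submodel because $J\preceq X\preceq g(Y,X)$.

By symmetry and Lemma 6, $P^+\sim Q^+$, and so $P\sim Q$. Lemma 3 was applied only to rules of length at most $\max(w,3)$, and all other steps have width at most 3. □

None of the three special laws can be omitted.

- Without Head, derivations remain valid when $A$ is enlarged to $Pub$. But the fact $x$ distinguishes the two sides of Head.
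- Without Body, they remain valid when $B$ is enlarged to $Pub$. But $\{a\leftarrow;\ b\leftarrow x\}$ distinguishes the two sides of Body.
- Without Opt, they preserve the number of stable models. Opt changes that number in the presence of the facts $a$ and $b$.

Double negation, on the other hand, is only a convenience.

**Corollary 1.** *For each $w$ there is a finite set of stable-laws, independent of $A$ and $B$, that connects any two stable-equivalent plain programs with rules of length at most $w$, passing through plain programs only.*

*Proof.* In a derivation from Theorem 1, replace each literal $not\ not\ a$ of a rule $r$ with $not\ a_r$, and add $a_r\leftarrow not\ a$. Here $a_r$ is a fresh local atom. In a stable model, $a_r$ is true exactly when $a$ is false, and the reduct merely gains the true atoms $a_r$ as facts. So each law becomes a law of bounded width in which these atoms are hidden. □

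### 4.3 The size of derivations

No other finite set of laws is substantially more efficient than $\mathcal T$.

**Corollary 2.** *For every finite set of stable-laws there is a constant $c$ such that each step by one of them can be replaced with at most $c$ steps of $\mathcal T$.*

*Proof.* Given a law $F\Leftrightarrow F'$, regard $D_l$ as local and its other atoms as public. Apply Theorem 1 with the alphabets $Pub\setminus D_h$ and $Pub\setminus D_b$. The derivation introduces only local atoms. Rename these apart from $C$, and add $C$ to every line. All side conditions remain true. □

If $f$ and $g$ are circuits, the statement that they form a simulation is a propositional tautology in the variables for $X$ and $Y$. A *certificate* for $P,Q$ consists of circuits for both simulations, over some $W$, together with EF proofs of the two tautologies. Fleming et al. (2026) use a similar format for reductions between search problems.

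**Theorem 2.** *The least size of a derivation from $P$ to $Q$ in $\mathcal T$ and the least size of a certificate for $P,Q$ are polynomially related, uniformly in $A$ and $B$.*

*Proof.* Take a derivation with $n$ steps, and let $W$ contain all its atoms. The proof of Lemma 2 gives small circuits $f_i,g_i$ for step $i$. Their correctness is checked rule by rule, and so has polynomial-size EF proofs.

To compose them, put $Y_0=Y$ and compute $Y_i=f_i(Y_{i-1})$. If (S1) never occurs, output $Y_n$, and send submodels back through $g_n,\dots,g_1$. If (S1) first occurs at step $i$, send its witness back through $g_{i-1},\dots,g_1$. By transitivity of $\preceq$, this gives (S2) or (S1), respectively. The circuits contain a bounded number of copies of each $f_i$ and $g_i$. The EF proof chains the corresponding instances of the proofs for the steps. The other direction is symmetric.

Conversely, run the proof of Theorem 1 on the circuits of a certificate. It uses polynomially many conditions, each of polynomial size. By Lemma 3, it suffices to have short EF proofs for the equivalences used.

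These are of two kinds. The correctness of a name in Lemma 4 is proved gate by gate, given the persistence of the named condition. The rest are the persistence claims, implications and equivalences in Lemmas 5–7 and Theorem 1. Our proofs of these use only three operations:

- splitting into a bounded number of cases and rearranging conjunctions;
- replacing inputs of a circuit with equivalent ones;
- instantiating the two certified tautologies with circuits.

EF performs each with polynomial overhead. □

EF is *polynomially bounded* if every tautology has an EF proof of polynomial size.

**Corollary 3.** *The following statements are equivalent.*

1. *There is a polynomial $p$ such that, for all $A,B$, any two stable-equivalent normal programs $P,Q$ without local atoms have a derivation in $\mathcal T$ of size at most $p(|P|+|Q|)$.*
2. *EF is polynomially bounded.*

*Proof.* Assume 2 and put $W=At(P\cup Q)$. For $X\subseteq Y\models P$, let $g(Y,X)$ be the least model of $P^Y$ together with the facts $X|_A$. Put $f(Y)=g(Y,Y)$. If a submodel $Z$ satisfies $X\preceq Z$, then $g(Y,X)\subseteq Z$ is a submodel with the same property. By Lemma 1, $f,g$ is therefore a simulation. It has polynomial-size circuits, and its tautology has a short proof by assumption. Theorem 2 gives 1.

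Assume 1. Write an unsatisfiable CNF formula as a set $P$ of constraints over public atoms. Take $Q=\{a\leftarrow;\ \leftarrow a\}$ and $A=B=Pub$. Theorem 2 gives a polynomial-size certificate. For $Y\subseteq V$, (S1) is contradictory, since $Y\preceq Z$ implies $Y\subseteq Z$. So is (S2), since $Q$ has no model. Thus the certificate yields a polynomial-size EF refutation of the formula. □

## 5 Supp- and suppmin-equivalence

We derive the results for these semantics from the proof of Theorem 1. Call a step *isolated* if $D_h\subseteq D_b$ and no atom of $D_b$ occurs in $C$. Call it *classical* if the models of $F$ and $F'$ have the same restrictions to $D_l^c$.

**Lemma 8.** *Let the rules of $P$ and $Q$ have length at most 3. If $B\subseteq A$ and the programs are stable-equivalent, then they are connected by isolated stable steps of bounded width. If they simulate each other exactly, then they are connected by isolated classical stable steps of bounded width, for any $A,B$.*

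*Proof.* Head was used only to derive (1), (2) and (4). Treat each of these as one step, which is justified by a law by Lemma 2. The atom $x$ or $v$ occurs nowhere else in the program. In (4), $v\notin A$ implies $v\notin B$, so we may put $v$ into $D_b$. All other steps, including Body as used in Lemma 7, are already isolated.

For exact simulations, Lemma 6 uses only L1–L5, D1–D3, Opt and (1). All of these are classical. □

We now encode reducts by minimal models, using complementary atoms to keep values fixed (de Kleer and Konolige 1989).

For a rule $r$, let $c(r)$ be the clause that contains $a$ for each head atom $a$, and contains $\neg a$, $\hat a$, $\neg\hat a$ for the body literals $a$, $not\ a$, $not\ not\ a$, respectively. A pair $(X,Y)$ satisfies $c(r)$ exactly when $X\models\{r\}^Y$.

The normal program $\tau(r)$ has two *private* local atoms $a_r^+,a_r^-$ for each atom $a$ of $r$, with the rules
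$$\leftarrow a_r^+,a_r^-;\qquad\leftarrow not\ a_r^+,not\ a_r^-;\qquad a_r^+\leftarrow a_r^+,a;\qquad a_r^-\leftarrow a_r^-,not\ a.$$
It also contains the constraint that expresses $c(r)$, with $\hat a$ read as $a_r^+$. Put $\tau(\Pi)=\bigcup_{r\in\Pi}\tau(r)$ and $\mathit{self}(D)=\{a\leftarrow a:a\in D\}$. For a plain program $R$, let $R^\circ$ result from moving negated body atoms into the heads.

**Lemma 9.** *Let $R$ be plain and contain no private atoms. After the private atoms are deleted:*

1. *the supported models of $\tau(\Pi)\cup R$ are the supported models of $R$ that satisfy $\Pi$;*
2. *its supported minimal models are the supported models of $R$ that are stable models of $\Pi\cup R^\circ$.*

*Proof.* A model contains exactly one of $a_r^+$ and $a_r^-$. That atom is supported exactly when it records the value of $a$. A smaller model has the same private atoms. So the constraints say of a candidate $Y$ that $Y\models\Pi$, and of a subset $X$ that $X\models\Pi^Y$. Finally, $\tau(\Pi)$ supports only private atoms, and $R^\circ$ is negation-free and has the same models as $R$. □

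**Lemma 10.** *Suppose that an isolated stable step, for alphabets containing $A$ and $B$, leads from $\Pi$ to $\Pi'$. Let $K\supseteq\mathit{self}(D_b)$ be plain, with no private atoms and no other occurrences of atoms from $D_b$. Then a suppmin step leads from $\tau(\Pi)\cup K$ to $\tau(\Pi')\cup K$. Its width is bounded in terms of the original width. If the original step is classical, the new one is also a supp step.*

*Proof.* We may assume that $C$ shares no rules with $F\cup F'$. Use the law
$$\tau(F)\cup\mathit{self}(D_b)\Leftrightarrow\tau(F')\cup\mathit{self}(D_b),$$
with its private atoms added to $D_h$, $D_b$ and $D_l$.

Let $R$ be a context for this law. Since $D_h\subseteq D_b$, the program $R^\circ$ is a context for $F\Leftrightarrow F'$. By Lemma 9, the supported minimal models on the left correspond to the stable models of $F\cup R^\circ$ in which $R$ supports all atoms outside $D_b$. The same holds on the right with $F'$. The support requirement does not depend on the atoms of $D_l$, so the law is valid. For supported models, use classical models in place of stable ones. □

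Long rules are shortened by three *cutting schemata*. In them, $H$ and $H'$ are disjoint and $x$ is new:
$$\{H\vee H'\leftarrow G\}\Leftrightarrow\{H\leftarrow G,not\ H';\ \ H'\leftarrow G,not\ H\},$$
$$\{H\leftarrow G,a,b\}\Leftrightarrow\{H\leftarrow G,x;\ \ x\leftarrow a,b;\ \leftarrow x,not\ a;\ \leftarrow x,not\ b\},$$
$$\{H\leftarrow G,not\ a,not\ b\}\Leftrightarrow\{H\leftarrow G,not\ x;\ \ x\leftarrow a;\ \ x\leftarrow b;\ \leftarrow x,not\ a,not\ b\}.$$
They are valid for both semantics. The first preserves models and supports. The other two make $x$ a monotone function of $a$ and $b$ that is supported whenever true, so they also preserve inclusion between models. Together they turn every plain program into a normal one with rules of length at most 3.

Adding or removing $x\leftarrow x$ for a new atom $x$ is also valid for both semantics. We do so without comment when applying Lemma 10.

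**Theorem 3.** *For $\sigma\in\{\mathrm{supp},\mathrm{suppmin}\}$ there is a finite set of $\sigma$-laws with the following property. For all $A,B\subseteq Pub$, two plain programs are $\sigma$-equivalent relative to $A,B$ if and only if they are connected by these laws and the cutting schemata.*

*Proof.* It suffices to connect equivalent programs $P,Q$ with rules of length at most 3 by steps of bounded width. Let $V$ be the set of their public atoms, and let $L$ be the set of local atoms of $P$. Put $V_0=V\cap A$ for supp, and $V_0=V\cap A\cap B$ for suppmin.

We first bring $P$ to a normal form. Each replacement is checked by means of Lemma 9.

*Step 1.* Replace each rule $r$ with $\tau(r^\circ)$. If $r$ has head $a$, add in the same step the rule $a\leftarrow a,p$. Here $p$ is an output of a gate system whose there-value says that $r$ supports $a$. Gate systems $\Delta$ are always added in the form $\tau(\Delta)$, together with $x\leftarrow x$ for each output $x$. The step preserves supports and minimality.

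Merge the rules $a\leftarrow a,p$ for the same $a$, two at a time, using gates for the disjunction of there-values. If $a$ has no such rule, add one with a false gate. Each $a\in V\cup L$ now has exactly one rule $a\leftarrow a,p_a$ with head $a$. In every model of the program under $\tau$, $p_a$ implies $a$.

*Step 2.* For $a\in(V\cup L)\setminus A$, replace that rule with $\{a\leftarrow a\}\cup\tau(\leftarrow a,not\ p_a)$. This is valid because $a$ can occur in no other head.

*Step 3.* For $v\in V_0$, take a new atom $u_v$ and replace $v\leftarrow v,p_v$ with
$$\{v\leftarrow v,u_v;\ u_v\leftarrow u_v\}\cup\tau(\{u_v\leftarrow not\ not\ u_v;\ \leftarrow u_v,not\ p_v\}).$$
The hidden atom $u_v$ may be chosen true exactly when $p_v$ is true, and the choice does not affect minimality. So the step is valid.

*Step 4 (suppmin only).* Let $v\in(V\cap A)\setminus B$. By D2 and Lemmas 3 and 10, replace $v$ with a new atom $v'$ in the program under $\tau$, and add $v'\leftarrow v$ and $v\leftarrow v'$ to that program. Then apply
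$$\tau(\{v'\leftarrow v;\ v\leftarrow v'\})\cup\{v\leftarrow v,p_v\}\ \Leftrightarrow\ \tau(\{v'\leftarrow v;\ v\leftarrow v',not\ not\ p_v;\ \leftarrow v',not\ v\})\cup\{v\leftarrow v\}.$$

To verify this law, let $R$ be a context without $v$ in its bodies. The sides can differ only on a candidate $Y$ with $v,v'\in Y$ and $p_v\notin Y$. There the left side requires that $R$ support $v$. The right side requires instead that no $X\subset Y$ with $v'\in X$ and $v\notin X$ satisfy $R$.

If such an $X$ satisfies $R$, then so does $X\cup\{v\}$. Unless $X=Y\setminus\{v\}$, this rules out $Y$ on both sides. Finally, $Y\setminus\{v\}\not\models R$ holds exactly when $R$ supports $v$. So the two requirements agree.

*The normal form.* Put $U=\{u_v:v\in V_0\}$. We have reached
$$\tau(\Pi_P)\cup\{v\leftarrow v,u_v:v\in V_0\}\cup\mathit{self}\big((V\cup At(\Pi_P))\setminus V_0\big),$$
where the rules of $\Pi_P$ have length at most 3. Treat $Q$ likewise, using the same $U$. The two normal forms are $\sigma$-equivalent. Each $u_v$ occurs in $\Pi_P$ and $\Pi_Q$ only in the two rules from Step 3. So deleting it from a model, or from a stable model in a context without $u_v$, leaves such a model.

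For the rest of the proof we regard $U$ as public when comparing $\Pi_P$ and $\Pi_Q$.

*The case of supp.* Let $Y\subseteq V\cup At(\Pi_P)$ be a model of $\Pi_P$. Take as the context the facts $v\in Y\cap V_0$ with $u_v\notin Y$. Then $Y$ yields a supported model of the first normal form with this context. So the second has one with the same atoms from $V$.

That model contains $Y|_U$. Indeed, $u_v\in Y$ implies $v\in Y$, and the context does not support this $v$. Deleting any further atoms of $U$, we obtain a model of $\Pi_Q$ that agrees with $Y$ on $V\cup U$. The converse is symmetric.

Add to each of $\Pi_P,\Pi_Q$ the rule $a\leftarrow not\ not\ a$ for each of its atoms and each atom of $V$. Under $\tau$ these additions are supp steps, by Lemma 9. The programs now have no submodels, so they simulate each other exactly. Lemmas 8 and 10 connect the normal forms.

*The case of suppmin.* Put $B'=B\cup U$ and $A'=A\cup B'$, and let $\preceq$ refer to $A',B'$. We construct a simulation of $\Pi_P$ by $\Pi_Q$.

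Let $Y$ be a model of $\Pi_P$ that has no submodel $Z$ with $Y\preceq Z$. All its submodels agree with it on $U$. Let $R\in\mathcal{HB}(A,B)$ contain $v\leftarrow v$ for every $v\in Y\cap V_0$ with $u_v\notin Y$. For every submodel $Z$, let it also contain
$$(Y\setminus Z)|_{A\setminus B}\leftarrow Z|_B,\ not\ (Y\setminus Z)|_B .$$
A set $X$ with $X|_V\subseteq Y$ and $X|_U=Y|_U$ violates this rule exactly when $X\preceq Z$. By Lemma 9, $Y$ yields a supported minimal model of the first normal form together with $R$.

Its counterpart for the second normal form is a stable model of $\Pi_Q\cup R^\circ$ with the same atoms from $V$. It contains $Y|_U$, as before, because the displayed rules have no atom of $V_0$ in their heads. Delete any further atoms of $U$, and call the result $f(Y)$. Each of its submodels for $\Pi_Q$ violates $R$, which gives (S2).

By symmetry and Lemma 1, $\Pi_P$ and $\Pi_Q$ are stable-equivalent relative to $A',B'$. Since $B'\subseteq A'$, Lemma 8 connects them by isolated steps. Since $V_0\cup U\subseteq B'$, none of these steps has an atom of $V_0\cup U$ in $D_b$. Lemma 10 therefore connects the normal forms. □

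## 6 Hiding atoms of the context

Eiter et al. (2005) allow the comparison to hide atoms that contexts use. We show that local transformations then no longer suffice for the classes $\mathcal{HB}(A,B)$.

Call two programs *equiconsistent* over $A$ if, for every $R\in\mathcal{HB}(A,\emptyset)$, either both or neither have a stable model when combined with $R$. This is hyperequivalence with all atoms hidden.

**Theorem 4.** *For every $n\geq1$ there are a set $A$ of $3n$ atoms, plain programs $P,Q$ that are equiconsistent over $A$, and a set $R_0$ of facts from $A$, with the following property. In every sequence $P=P_0,\dots,P_m=Q$ of equiconsistent programs there is an $i$ such that some stable model of $P_i\cup R_0$ differs in at least $2n$ atoms from every stable model of $P_{i-1}\cup R_0$.*

*Proof.* Divide $A$ into blocks $E_0,E_1,E_2$ of size $n$. The model sets of contexts in $\mathcal{HB}(A,\emptyset)$ are exactly the upward closed families $\mathcal U\subseteq2^A$.

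Given a set of pairs $(h,k)$ of distinct indices, form a program as follows. It has one disjunctive fact, listing a local atom $s_{hk}$ for each pair. For each $s=s_{hk}$, it has the rules:

- $e\leftarrow s$, for $e\in E_k$;
- $e\leftarrow e',s$ and $\leftarrow s,not\ e$, for $e,e'\in E_h$;
- $\leftarrow s,e$, for $e$ in the third block.

By minimality, a stable model contains exactly one atom $s_{hk}$, and so equals $E_h\cup E_k\cup\{s_{hk}\}$. The only submodel of that set for the program is $E_k\cup\{s_{hk}\}$. Hence the pair $(h,k)$ gives a stable model exactly when $E_h\cup E_k\in\mathcal U$ and $E_k\notin\mathcal U$.

Let $P$ use the pairs $(0,1),(1,2),(2,0)$, and let $Q$ use $(0,2)$ as well. Suppose that $(0,2)$ gives a stable model. If $E_0\notin\mathcal U$, so does $(2,0)$. If $E_0\in\mathcal U$ and $E_1\notin\mathcal U$, so does $(0,1)$. If $E_1\in\mathcal U$, so does $(1,2)$. Thus $P$ and $Q$ are equiconsistent.

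Let $R_0$ consist of the facts $E_0$. Let $Y$ be a stable model of some $P_i\cup R_0$, and put $Z=Y|_A$. Then $Y$ remains stable for each of the families
$$\{X:Z\subseteq X\}\qquad\text{and}\qquad\{X:E_0\subseteq X\text{ or }X\not\subseteq Z\}.$$
So $P$ has a stable model for each. The first family shows that $Z$ is contained in a union of two blocks. The second shows that $E_k\subseteq Z$ for some $k\neq0$. Hence $Z$ is $E_0\cup E_1$ or $E_0\cup E_2$.

Only the first value occurs for $P$, while the second occurs for $Q$. Take the least $i$ for which the second occurs. □

Even if a law is allowed to hide any of its atoms, a step changes a stable model in no more atoms than the law hides. So no sound calculus whose laws hide a bounded number of atoms is complete for equiconsistency. This excludes every finite set of laws, even when all strong equivalences are added to it.

## 7 Discussion

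The table summarizes the results for finite propositional programs and arbitrary head and body alphabets.

| Semantics | Hidden atoms | Complete calculus |
|---|---|---|
| stable | local atoms | eleven transformations (Theorem 1) |
| supp, suppmin | local atoms | three schemata and finitely many laws (Theorem 3) |
| stable | arbitrary | none that hides boundedly many atoms per step (Theorem 4) |

In the first two cases, every correct optimization of a module has a certificate that can be checked by matching small patterns and testing where atoms occur. For stable models, Theorem 2 shows how to produce one: describe how models and submodels are translated, and prove the translation correct in EF. We have not tried to minimize the laws of Theorem 3.

Two questions remain. First, our derivations between stable-equivalent normal programs pass through disjunctive programs. We have not determined whether a finite calculus can avoid this with only polynomial loss. Second, Theorem 4 uses hidden atoms that contexts can derive but not read. It would be useful to know which nonlocal principles, added to $\mathcal T$, restore completeness in their presence.

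## Appendix

We write $\bot$, $a\wedge b$ and $a\Rightarrow b$ for the outputs of the three gates. The atom $n_a=(a\Rightarrow\bot)\Rightarrow\bot$ names $\hat a$. A chain of conjunctions of the atoms $n_a\Rightarrow a$, for $a\in W$, gives a name $t$ for $tot(W)$. The there-value of $t$ is always true. So, when the here-value of $t$ is false, the here-value of $a\Rightarrow t$ is $\neg a$. This use of $t$ follows the translation of Friedman (1978).

*Proof of Lemma 3.* The map $r\mapsto c(r)$ from Section 5 is a bijection between rules and clauses, so we treat clauses as rules. A pair satisfies $r$ exactly when it satisfies both $c(r)$ and its hatted version $\hat c(r)$.

L1 and L2 say that $\{c\}\Leftrightarrow\{c\vee z;\ c\vee\neg z\}$ for every variable $z$. Since $C$ may share rules with the two sides, they allow us to add weakenings and resolvents while keeping the premises. L3, L4 and L5 provide $a\vee\neg a$, $\neg a\vee\hat a$ and $\neg\hat a\vee\hat a$. We can also add $\hat c$ for any present clause $c$: resolve its positive here-literals with the clauses $\neg a\vee\hat a$, and apply L5 to the resulting constraint.

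By the completeness of resolution, any consequence of boundedly many short rules can thus be added in boundedly many steps of bounded width.

Let $P$ and $Q$ be satisfied by the same pairs, put $W=At(P\cup Q)$, and let $r\in Q$. The clause $c(r)$ follows classically from the clauses $\neg a\vee\hat a$ and the clauses $c(r')$, $\hat c(r')$ for $r'\in P$. Take a derivation of it in extended resolution with weakening, with extension axioms $z\leftrightarrow z_1\wedge z_2$ and $z\leftrightarrow\neg z_1$. The standard simulation of EF, which names every subformula (Cook and Reckhow 1979), gives such a derivation with polynomial overhead and with clauses of $O(w)$ literals.

Add the gates for $n_a$ and $t$. Following the chain that defines $t$, derive $\hat t$ and all clauses $\neg t\vee\neg\hat a\vee a$. Now replay the resolution derivation twice.

In the first replay, represent extension variables by the here-variables of gates $z_1\wedge z_2$ and $z_1\Rightarrow t$, using $n_a$ for an input $\hat a$. Each extension clause, weakened by $t$, follows from $\hat t$ and boundedly many gate rules. We obtain $c(r)\vee t$.

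In the second replay, replace each $a$ with $\hat a$. Represent extension variables by the there-variables of gates $z_1\wedge z_2$ and $z_1\Rightarrow\bot$. The initial clauses become tautologies or clauses $\hat c(r')$. We obtain $\hat c(r)$. Resolving it with the clauses $\neg a\vee\hat a$ and $\neg t\vee\neg\hat a\vee a$, and weakening if needed, gives $c(r)\vee\neg t$.

One more resolution step gives $r$. Reverse the whole derivation while keeping $r$ in $C$. This is allowed because $r$ contains none of the added gate outputs, and it yields $P\cup\{r\}$. Repeating the argument connects $P$ to $P\cup Q$. By symmetry, $Q$ is connected to $P\cup Q$ as well. □

*Proof of Lemma 4.* Write $\varphi$ with conjunctions and negations, and make two copies of it out of gates.

In the first copy, use $a$ for the input $a$, $n_a$ for the input $\hat a$, and $z\Rightarrow t$ for negation. When $t$ is false, its output $p_1$ has here-value $\varphi$. In the second copy, use $n_a$ for both inputs and $z\Rightarrow\bot$ for negation. Both values of its output $p_2$ equal $\hat\varphi$.

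Put $p=p_2\wedge((p_1\Rightarrow t)\Rightarrow t)$. Its there-value is $\hat\varphi$, and its here-value is $\hat\varphi\wedge(t\vee\varphi)$. The latter equals $\varphi$, because $\varphi$ is persistent and agrees with $\hat\varphi$ when $t$ holds. So $p$ names $\varphi$.

Now let $\Delta_0\cup F$ express a condition equivalent to $\varphi$, and choose the outputs of $\Delta$ fresh. Then
$$\Delta_0\cup F\ \sim\ \Delta_0\cup\Delta\cup F\ \sim\ \Delta_0\cup\Delta\cup\{p\leftarrow\}\ \sim\ \Delta\cup\{p\leftarrow\}.$$
The middle part is Lemma 3, and the other two parts add or remove gates. Any two programs that express conditions equivalent to $\varphi$ are thus connected to the same program. □
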